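# Communication Lower Bounds for the Bottleneck Assignment Problem with Teams of Agents

Claude

*Autonomous unpublished manuscript*

Abstract— **The bottleneck assignment problem (BAP) can be solved by agents that each know only their own costs. We ask what happens when idle agents may help, so that each of $n$ tasks is carried out by a team of at most $c$ agents whose work rates add. Ignoring teams and solving the BAP gives approximation ratio $c$. We prove that for every $\gamma>0$ there is a $\delta>0$ such that ratio $c^\delta$ requires $n^{2-\gamma}$ bits across every balanced cut of the network, provided that $n$ is large, $2\le c\le n$ and there are at least $n^\gamma$ spare agents. The bound is unconditional and covers randomised algorithms with unlimited local computation. For teams of two and at least $2\log_2 n$ spare agents, every ratio below 2 requires $\Omega(n^2)$ bits. A further bound, with an explicit exponent, is given for deterministic algorithms with unlimited team size on cycles and complete binary trees.**

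## I. INTRODUCTION

In the bottleneck assignment problem (BAP), each of $n$ tasks is given to a different one of $m\ge n$ agents so that the last task finishes as early as possible. The $m-n$ spare agents do nothing. In applications such as searching an area or moving a load, they could instead join other agents and shorten the slowest tasks. We call the resulting problem the team BAP.

Khoo, Wood, Manzie and Shames [1] solve the BAP exactly by repeated max-consensus, with each agent knowing only its own costs. The approach is developed further in [2]. Its attraction is that the cost matrix never has to be collected. The matching algorithm in [3] implies that, for polynomially bounded integer costs, a nearly linear number of consensus runs is enough. In [1], tasks carried out by several agents are proposed as an extension. If team sizes are prescribed and a team is as slow as its slowest member, the extension follows by duplicating tasks. We consider teams whose members share the work, so that their rates add.

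As a centralised problem with unlimited team size, this is max-min allocation, or the Santa Claus problem. In [4], matching is used to obtain ratio $m-n+1$, and ratios below 2 are shown to be NP-hard. In [5], the ratio is reduced to an arbitrarily small power of the instance size in polynomial time. In [6], the problem is related to directed trees with prescribed degrees, a formulation that we use. In [7], layered graphs that first branch and then collapse give integrality gaps for lift-and-project relaxations. Recently, polylogarithmic ratios in polynomial time were excluded under a complexity hypothesis [8]. These results concern computation. They do not limit agents that compute freely but communicate little.

The closest communication bound that we know is in [9]. There, graphs called matching-contractors show that approximating load balancing within $n^{1/4-O(\varepsilon)}$ needs $n^{1+\Omega(\varepsilon^2)}$ bits when only one message is sent. We borrow their idea that wrong choices should lead into a small set of vertices. Consensus algorithms are interactive, so a one-message bound does not apply to them. For interactive algorithms, near-quadratic bounds for some exact graph problems are derived from set disjointness in [10], and deterministic bounds for estimating stream statistics are given in [11]. We know of no earlier superlinear communication bound for the team BAP.

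The main contribution of this paper is a proof that, given enough spare agents and large enough teams, even a crude approximation of the team BAP needs nearly quadratic communication. With teams of at most $c$ agents, $2\le c\le n$, the BAP gives ratio $c$. With $n^\gamma$ spare agents and $n$ large, ratio $c^\delta$ needs $n^{2-\gamma}$ bits, where $\delta>0$ depends only on $\gamma$ (Corollary 1). For $c=2$ the threshold is exactly 2 (Theorem 1). Both results hold for randomised algorithms. For deterministic algorithms with unlimited team size on a cycle or complete binary tree, Theorem 3 gives a bound of order $n^2/\rho^2$ for ratios $\rho\le\sqrt n/50$, given $n/\rho$ spare agents.

## II. BACKGROUND

Let $\mathcal D$ be a set of $m$ agents and $\mathcal T$ a set of $n\le m$ tasks. Working alone, agent $i$ completes task $j$ in time $\tau_{ij}\in(0,\infty]$. We call $\tau_{ij}$ a cost and $1/\tau_{ij}$ a rate. Infinite costs are only a convenience, see Remark 2. Logarithms are to base 2.

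**Definition 1.** *(Team assignment) Given a team limit $c\ge1$, a team assignment is a collection of disjoint sets $S_j\subseteq\mathcal D$, $j\in\mathcal T$, with $|S_j|\le c$. Its value is*

$$\max_{j\in\mathcal T}\Big(\sum_{i\in S_j}\frac1{\tau_{ij}}\Big)^{-1}. \tag{1}$$

The team BAP is to minimise (1). For $c=1$ it is the BAP. The distributed setting is that of [1], with the message size made explicit.

**Assumption 1.** *Agent $i$ knows its row of costs $(\tau_{ij})_{j\in\mathcal T}$ and no other costs. All agents know $m$, $n$, $c$, their identities and the communication graph. Local computation is unlimited, and a randomised algorithm may use shared random bits.*

**Assumption 2.** *Agents communicate synchronously over a fixed, connected, undirected graph $\mathcal G_C$. In one time step, each link carries one of at most $2^W$ messages in each direction, with silence counted as a message.*

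**Problem 1.** *Given a ratio $\rho\ge1$ and under Assumptions 1 and 2, each agent must output a task or declare itself idle. On every instance, with probability at least $2/3$, the outputs must form a team assignment whose value is at most $\rho$ times the optimum.*

**Definition 2.** *(Balanced cut) A partition of $\mathcal D$ into two sets is a balanced cut iff each set has at least $n/3$ agents.*

**Definition 3.** *(Cut cost) Let two parties share the random bits and each hold the rows on one side of a cut. The cut cost of an algorithm is the least worst-case number of bits that they must exchange for each to reproduce the outputs of its own agents.*

A max-consensus run is a step in which every agent proposes a value and all agents learn the largest one. The following lemma converts bounds on cut cost into the measures used in [1].

**Lemma 1.** *An algorithm that stops within $R$ time steps has cut cost at most $2\beta WR$ at a cut crossed by $\beta$ links. An algorithm that communicates only through $R$ max-consensus runs on $W$-bit values has cut cost at most $2WR$ at every cut.*

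*Proof:* Each party simulates its own agents. In the first case the parties exchange the messages that cross the cut. In the second they exchange their largest proposals in each run. ■

The next lemma combines known results and is the baseline for our bounds.

**Lemma 2.** *A solution of the BAP has ratio at most $c$ for the team BAP. If $m=O(n)$ and the finite costs are integers bounded by a polynomial in $n$, it can be found deterministically with $O(n\log^3n)$ max-consensus runs on one-bit values.*

*Proof:* The fastest member of a team supplies at least $1/c$ of its rate. Keeping only the fastest members of the optimal teams proves the first claim.

By [3, Theorem 2.1], a maximum matching of a bipartite graph on $O(n)$ vertices can be found deterministically with $O(n\log^2n)$ queries, each asking whether a given set of vertex pairs contains an edge. Each query is a one-bit max-consensus run. A binary search on the cost threshold uses $O(\log n)$ such matchings. ■

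Matrices $x,y\in\{0,1\}^{k\times k}$ *intersect* if $x_{ab}=y_{ab}=1$ for some $a,b$.

**Lemma 3.** *There is a constant $\eta>0$ with the following property. If one party holds $x$, another holds $y$, and they share random bits, then $\eta k^2$ bits must be exchanged in the worst case for the second party to decide, with error at most $1/3$, whether $x$ and $y$ intersect.*

*Proof:* This is the set disjointness bound, see [12], [13]. ■

## III. LOWER BOUNDS FOR RANDOMISED ALGORITHMS

We first describe instances by directed graphs, following [6]. We then treat teams of two, and finally make the argument robust to large ratios.

### A. Instances from Demand Graphs

**Definition 4.** *(Demand graph) A demand graph is a directed acyclic graph with a source $s$ that has no incoming arcs, a designated set $Z\not\ni s$ of sinks that have no outgoing arcs, and a positive integer demand $d_v$ for each $v\notin Z$. It is admissible iff it has at most $n$ non-sinks, at most $m-n+1$ sinks, and no demand larger than $\min\{c,n\}$.*

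An admissible demand graph defines an instance. There is a task $v$ for each $v\notin Z$ and an agent $v$ for each $v\ne s$. Agent $v$ has cost 1 for task $v$ when both exist. For each arc $v\to v'$, agent $v'$ has cost $d_v$ for task $v$. We add tasks, each with a new dedicated agent of cost 1, until there are $n$ tasks. This uses $n-1+|Z|\le m$ agents, and we add further agents until there are $m$. All unspecified costs are infinite.

Once the vertices and demands are fixed, the row of an agent depends only on the arcs that enter its vertex.

**Definition 5.** *($\rho$-tree) A $\rho$-tree of a demand graph is a subtree, rooted at $s$ and directed away from $s$, in which every non-sink $v$ has at least $d_v/\rho$ children.*

**Lemma 4.** *If an admissible demand graph has a 1-tree, then its instance has optimum at most 1. If disjoint teams of any sizes give every task a rate of at least $1/\rho$, then the graph has a $\rho$-tree.*

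*Proof:* Prune a 1-tree so that each non-sink $v$ has exactly $d_v$ children, and assign those children to task $v$. Give every other task its own agent. Each task then has rate 1.

For the second claim, grow a tree from $s$. If a non-sink $v$ has been reached, then agent $v$ either does not exist or works on the task of its parent. The members of the team of $v$ that have finite cost are therefore out-neighbours of $v$. Each supplies rate $1/d_v$, so there are at least $d_v/\rho$ of them. Make them the children of $v$. No vertex receives two parents, since the teams are disjoint. ■

**Definition 6.** *($(k,\rho)$-family) A $(k,\rho)$-family consists of admissible demand graphs $\Gamma(x,y)$, for $x,y\in\{0,1\}^{k\times k}$, with common vertices, source, sinks and demands, such that the following hold.*

1. *There are disjoint sets $\mathcal V_1,\mathcal V_2$, each of at most $n/3$ vertices other than $s$, such that the arcs entering $\mathcal V_1$ depend only on $x$, the arcs entering $\mathcal V_2$ depend only on $y$, and all other arcs are fixed.*
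2. *If $x$ and $y$ intersect, then $\Gamma(x,y)$ has a 1-tree. Otherwise it has no $\rho$-tree.*

**Lemma 5.** *If a $(k,\rho)$-family exists, then every algorithm for Problem 1 has cut cost at least $\eta k^2-n\lceil\log(n+1)\rceil$ at every balanced cut.*

*Proof:* Place the agents of $\mathcal V_1$ on the first side of the cut and those of $\mathcal V_2$ on the second. Parties holding $x$ and $y$ can then construct their rows and simulate the algorithm.

Afterwards, the first party reports the rate that its agents supply to each task, truncated at 1. For task $v$ this is a multiple of $1/d_v$, and for an added task it is 0 or 1. Hence $\lceil\log(n+1)\rceil$ bits per task suffice. The second party accepts iff every task has total rate at least $1/\rho$.

By Lemma 4, it accepts with probability at least $2/3$ if $x$ and $y$ intersect, and never accepts otherwise. Lemma 3 completes the proof. ■

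### B. Teams of Two Agents

In both of our families, a tree selects a label $a$, moves to an index $b$ with $x_{ab}=1$, and then moves to a label $a'$ with $y_{a'b}=1$. The rest of the graph must enforce $a'=a$. For ratios below 2, a bitwise comparison like that in [10] is enough.

**Theorem 1.** *Let $c\ge2$, $\rho<2$ and $m\ge n+2\log n$. Every algorithm for Problem 1 has cut cost $\Omega(n^2)$ at every balanced cut.*

*Proof:* Assume $n\ge14$ and let $k=2^\ell$ be the largest power of two with $7k\le n$. Index the rows and columns of $x,y$ by $\{0,1\}^\ell$. The sinks are $z_{q,0}$ and $z_{q,1}$ for $1\le q\le\ell$.

For each $\epsilon\in\{0,1\}$ and each binary word $\omega$ of length $q\in\{1,\dots,\ell\}$, create a chain vertex $(\epsilon,\omega)$. It has an arc to $z_{q,\omega_q\oplus\epsilon}$. If $q>1$, it also has an arc to $(\epsilon,\omega_1\cdots\omega_{q-1})$. Its demand is its number of outgoing arcs.

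The source has demand 1 and arcs to vertices $h_a$, $a\in\{0,1\}^\ell$. Vertex $h_a$ has demand 2 and arcs to $(0,a)$ and to a vertex $p_a$. Vertex $p_a$ has demand 1 and an arc to a vertex $r_b$ whenever $x_{ab}=1$. Vertex $r_b$ has demand 1 and an arc to $(1,a')$ whenever $y_{a'b}=1$.

There are fewer than $7k$ non-sinks and at most $2\log n$ sinks, so the graph is admissible. Take $\mathcal V_1=\{r_b\}$ and $\mathcal V_2=\{(1,a')\}$, with $b$ and $a'$ ranging over $\{0,1\}^\ell$.

Since $\rho<2$, a vertex of demand 2 in a $\rho$-tree has both its children. Such a tree therefore contains the whole chains below $(0,a)$ and $(1,a')$, for some $a,b,a'$ with $x_{ab}=y_{a'b}=1$. These chains use the sinks $z_{q,a_q}$ and $z_{q,a'_q\oplus1}$, which must be distinct for every $q$. Thus $a'=a$, and $x,y$ intersect. Conversely, if $x_{ab}=y_{ab}=1$, these choices with $a'=a$ form a 1-tree. Lemma 5 applies with $k>n/14$. ■

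By Lemma 2, the algorithm of [1] attains ratio 2 when $c=2$. The threshold in Theorem 1 is therefore exact.

### C. Fingerprints that Penalise a Change of Label

For $\rho\ge2$, a tree can discard the branches that compare the labels. Storing $a$ in the middle vertices would prevent this, but needs $k^2$ vertices. We store only a short fingerprint of $a$, of the kind used in [14]. Many labels may share a fingerprint, so an individual branch can still change its label. However, all branches that do so will compete for a small set of sinks.

Fix integers $t\ge2$ and $p\ge1$. All vectors and matrices in this subsection are over $\mathbb F_2$, and $q$ ranges over the *positions* $1,\dots,p$.

- A *label* is a tuple $a=(a_q)$ of $t\times t$ matrices.
- A *seed* is a tuple $U=(U_q)$ of $t\times32$ matrices. There are $T=2^{32tp}$ seeds.
- A *fingerprint* is a tuple $u=(U_q,V_q)$ of pairs of $t\times32$ matrices. There are $T^2$ fingerprints. The fingerprint of label $a$ under seed $U$ is $u(a,U)=(U_q,a_qU_q)$.
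- A *test* is a tuple $r=(f_q,g_q)$ of pairs of column vectors of length $t$, where each $g_q$ has first entry 1. There are $L=2^{(2t-1)p}$ tests.
- The *answer* of label $a$ to test $r$ is $\sigma(a,r)=(f_q^\top a_qg_q)\in\mathbb F_2^p$.

**Lemma 6.** *There is a set of at least $2^{pt^2/4}$ labels such that, for any two distinct labels in it, their answers differ in at least $p/16$ positions on all but at most $\exp(-p/64)L$ tests.*

*Proof:* At most $2^p2^{t^2p/2}$ labels differ from a given label in at most $p/2$ positions. A greedy choice therefore gives at least $2^{p(t^2/2-1)}\ge2^{pt^2/4}$ labels that pairwise differ in more than $p/2$ positions.

Take two of them, $a$ and $a'$, and a uniformly random test. Suppose $M=a_q+a'_q\ne0$. The product of a nonzero row of $M$ with $g_q$ is an affine function of the free entries of $g_q$, and it is not identically zero. Hence $Mg_q\neq0$ with probability at least $1/2$, and $f_q^\top Mg_q=1$ with probability at least $1/4$.

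The number of positions in which the answers differ is thus a sum of independent indicators with mean $\mu\ge p/8$. By the Chernoff bound, it is below $\mu/2$ with probability at most $\exp(-\mu/8)\le\exp(-p/64)$. ■

Let $\lambda_q$ denote the first row of $U_q$. For a fingerprint $u=(U_q,V_q)$, a test $r$ and a claimed answer $\sigma\in\mathbb F_2^p$, define

$$z(u,r,\sigma)=\Big(r,\ \sigma,\ \big(U_q+g_q\lambda_q,\ f_q^\top V_q+(\sigma_q+1)\lambda_q\big)_{q=1}^p\Big). \tag{2}$$

Let $Z$ be the set of all values of (2). The matrix $U_q+g_q\lambda_q$ has first row zero, so each pair in (2) takes at most $2^{32t}$ values. Hence $|Z|\le L2^pT\le T^2$.

**Lemma 7.** *Fix $a$, $r$ and $\sigma$, and suppose that $\sigma$ differs from $\sigma(a,r)$ in exactly $\Delta$ positions. As $U$ ranges over all seeds, $z(u(a,U),r,\sigma)$ takes exactly $2^{-32\Delta}T$ values.*

*Proof:* Put $\tilde U_q=U_q+g_q\lambda_q$. The map $U_q\mapsto(\tilde U_q,\lambda_q)$ is a bijection onto the pairs consisting of a matrix with first row zero and an arbitrary row of length 32. With $V_q=a_qU_q$, the $q$th pair in (2) is

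$$\big(\tilde U_q,\ f_q^\top a_q\tilde U_q+(f_q^\top a_qg_q+\sigma_q+1)\lambda_q\big).$$

If $\sigma_q=f_q^\top a_qg_q$, the coefficient of $\lambda_q$ is 1. The pair then determines $U_q$ and takes $2^{32t}$ values. Otherwise the coefficient is 0, so the pair depends only on $\tilde U_q$ and takes $2^{32(t-1)}$ values. Multiplying over the positions gives the claim. ■

Thus correct answers keep different seeds apart, while wrong answers merge them. Define the *crowded set* $H_a\subseteq Z$ to consist of all values $z(u(a,U),r,\sigma)$ for which $\sigma$ differs from $\sigma(a,r)$ in at least $p/16$ positions. There are $L$ tests and $2^p$ claimed answers, so Lemma 7 gives

$$|H_a|\le L\cdot2^p\cdot2^{-2p}T=2^{-p}LT. \tag{3}$$

**Remark 1.** *In a matching-contractor [9], every wrong edge leads into a small set. This limits the number of matchings to about the square of the number of left vertices. Here a wrong label needs to lead into $H_a$ only on most tests. By increasing $t$, the number of labels can be made an arbitrarily large power of the number of fingerprints. This is what yields a nearly quadratic bound.*

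### D. Larger Teams and Larger Ratios

Given $\rho\ge2$ and $t\ge2$, set

$$w=128\lceil\log\rho\rceil,\qquad h=\Big\lceil\frac{4\log n}{wt^2}\Big\rceil,\qquad p=hw,\qquad k=\Big\lfloor\frac n{3T^2}\Big\rfloor. \tag{4}$$

Lemma 6 supplies at least $n$ labels. Keep $k$ of them and use them to index the rows of $x$ and $y$. Divide the $p$ positions into $h$ consecutive blocks of length $w$. A *prefix* of a seed or test is its restriction to the first $i$ blocks, $0\le i\le h$. It is *complete* if $i=h$.

The demand graph $\Gamma(x,y)$ has sink set $Z$ and the following non-sinks.

1. The source has demand 1 and an arc to the seed vertex $(a,\emptyset)$ for each label $a$.
2. There is a *seed vertex* $(a,\hat U)$ for each label $a$ and seed prefix $\hat U$. If $\hat U$ is incomplete, the vertex has demand $2^{32tw}$ and arcs to all $2^{32tw}$ extensions by one block. If $\hat U=U$ is complete, it has demand 1 and an arc to the relay vertex $(u(a,U),b)$ whenever $x_{ab}=1$.
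3. There is a *relay vertex* $(u,b)$ for each fingerprint $u$ and column $b$. It has demand 1 and an arc to the test vertex $(a',U,\emptyset)$ whenever $u(a',U)=u$ and $y_{a'b}=1$.
4. There is a *test vertex* $(a,U,\hat r)$ for each label $a$, seed $U$ and test prefix $\hat r$. If $\hat r$ is incomplete, the vertex has demand $2^{(2t-1)w}$ and arcs to all $2^{(2t-1)w}$ extensions by one block. If $\hat r=r$ is complete, it has demand 1 and a single arc, to the sink $z(u(a,U),r,\sigma(a,r))$.

**Lemma 8.** *If $x$ and $y$ intersect, then $\Gamma(x,y)$ has a 1-tree. Otherwise it has no $\rho$-tree.*

*Proof:* See Appendix A. ■

Counting the vertices now gives the main theorem.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\rho\ge2$, let $t\ge2$ be an integer, and put $\Lambda=(\rho^tn^{1/t})^C$. Suppose that*

$$\Lambda\le\sqrt n,\qquad m\ge n+\Lambda,\qquad c\ge\rho^{Ct}.$$

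*Then every algorithm for Problem 1 has cut cost at least $n^2/\Lambda$ at every balanced cut.*

*Proof:* Put $Q=\rho^tn^{1/t}\ge4$. From (4), $w\le256\log\rho$ and $p\le w+4(\log n)/t^2$. Hence

$$\log T=32tp\le8192\,t\log\rho+128(\log n)/t,$$

so $T\le Q^{8192}$. Choose $C\ge5\cdot8192$ such that $4^{C-4\cdot8192}\ge72/\eta$. Then $\Lambda\ge T^5$ and $\Lambda\ge72T^4/\eta$. In particular $n\ge T^{10}$, so $k\ge n/(6T^2)$.

The number of non-sinks is at most

$$1+2kT+kT^2+2kTL\le3kT^2\le n.$$

There are at most $T^2\le m-n$ sinks. The largest demand is $2^{32tw}$, which is at most $T\le n$ and at most $\rho^{8192t}\le c$. The graphs are therefore admissible.

Let $\mathcal V_1$ be the relay vertices and $\mathcal V_2$ the test vertices with empty prefix. Each set has at most $kT^2\le n/3$ elements. By Lemma 8 we have a $(k,\rho)$-family, and by Lemma 5 the cut cost is at least

$$\frac{\eta n^2}{36T^4}-n\lceil\log(n+1)\rceil\ \ge\ \frac{2n^2}\Lambda-n^{3/2}\ \ge\ \frac{n^2}\Lambda.\qquad■$$

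**Corollary 1.** *The following hold at every balanced cut.*

1. *For every $\gamma>0$ there is a $\delta>0$ such that, for all sufficiently large $n$, all $2\le c\le n$ and all $m\ge n+n^\gamma$, ratio $c^\delta$ requires cut cost at least $n^{2-\gamma}$.*
2. *Let $2\le\rho=n^{o(1)}$, and let both $c$ and $m-n$ be at least $\Lambda_0=2^{3C\sqrt{\log n\log\rho}}$. For sufficiently large $n$, ratio $\rho$ requires cut cost at least $n^2/\Lambda_0=n^{2-o(1)}$.*

*Proof:* For the first part we may assume $\gamma\le1/2$. Take $t=\lceil2C/\gamma\rceil$, $\delta=\gamma/(2Ct)$ and $\rho=c^\delta$. If $\rho<2$, apply Theorem 1. Otherwise $\rho^{Ct}=c^{\gamma/2}\le c$ and $\Lambda\le n^\gamma$, so Theorem 2 applies. For the second part take $t=\lceil\sqrt{\log n/\log\rho}\,\rceil$, which gives $\rho^{Ct}\le\Lambda\le\Lambda_0$. ■

By Lemma 1, the first part forces $n^{2-\gamma}/(2W)$ max-consensus runs on any network. On a cycle or complete binary tree, which has a balanced cut with at most two links, it forces $n^{2-\gamma}/(4W)$ time steps for any algorithm. For $m=O(n)$ and costs of $O(\log n)$ bits, the entire matrix has $O(n^2\log n)$ bits, so the exponent 2 cannot be increased.

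**Remark 2.** *Our lower bounds use the approximation guarantee only on instances with optimum at most 1. If an algorithm accepts only finite costs, replace $\infty$ by a number $M$. On such instances, a successful output gives every task a rate of at least $1/\rho-m/M$ under the original costs. Taking $M=\lceil2\rho m\rceil$ at most doubles the ratio, which affects only the constants in Theorems 2 and 3. In Theorem 1, $M=O(m)$ suffices for each fixed $\rho<2$. The bounds thus also hold for polynomially bounded integer costs.*

## IV. A LOWER BOUND FOR DETERMINISTIC ALGORITHMS

The constant $C$ is large, so Theorem 2 covers only small powers of $n$ as ratios. For deterministic algorithms we can reach ratios of order $\sqrt n$. The argument adapts the strong fooling sets of [11] to many simultaneous instances of counting distinct elements.

In this section $k$ and $w$ are new positive integers, $K$ is a multiple of 16, and $Z=\{1,\dots,w\}\times\{1,\dots,K\}$. A *word* is a subset of $Z$ with exactly one element for each first coordinate. A *list* is a tuple $x=(x_1,\dots,x_k)$ of words. The *density* of a set of words or lists is its probability under the uniform distribution.

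**Lemma 9.** *Let $E_1,\dots,E_K$ be sets of lists, each of density at least $2^{-kw/4}$. Then there are lists $x^g\in E_g$ and an index $a$ such that $|x^1_a\cup\dots\cup x^K_a|\ge wK/16$.*

*Proof:* See Appendix B. ■

**Theorem 3.** *Let $\mathcal G_C$ be a cycle or a complete binary tree. Let $c=m$, $1\le\rho\le\sqrt n/50$ and $m\ge n+n/\rho$. Every deterministic algorithm for Problem 1 takes $\Omega(n^2/(\rho^2W))$ time steps in the worst case.*

*Proof:* Let $K$ be the power of two with $16\rho<K\le32\rho$. Set $w=\lfloor n/(2K^2)\rfloor\ge1$ and $k=\lfloor n/2\rfloor-1$.

Given lists $x^1,\dots,x^K$, define a demand graph with sink set $Z$. The source has demand 1 and arcs to vertices $a=1,\dots,k$, each of demand $wK/16$. For each $g\le K$ and $z\in Z$ there is a vertex $(g,z)$ of demand 1, with a single arc to $z$. There is an arc $a\to(g,z)$ iff $z\in x^g_a$. The graph is admissible, since $1+k+wK^2\le n$ and $wK\le n/\rho$.

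The graph has a 1-tree if $|\bigcup_gx^g_a|\ge wK/16$ for some $a$. If all $K$ lists are equal, it has no $\rho$-tree, because each vertex $a$ reaches only $w<wK/(16\rho)$ sinks.

Choose $K$ disjoint *zones* in $\mathcal G_C$, each with at least $wK$ agents and at most two links leaving it. In the cycle, take paths of $wK$ agents. In the tree, take the subtrees rooted at depth $\log K$, which have $(m+1)/K-1\ge wK$ agents each. Place the agents $(g,z)$ in zone $g$. The rows in zone $g$ then depend only on $x^g$, and the rows outside the zones are fixed.

Suppose the algorithm stops within $R$ time steps. Let *run $x$* be its execution when all lists equal $x$. By Lemma 4, some task $j(x)$ receives rate less than $1/\rho$ in this run. Define the *view* of zone $g$ in run $x$ to consist of

- all messages, in both directions, on the links leaving the zone,
- the task $j(x)$, and
- the rate that the zone supplies to $j(x)$.

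Each zone has at most $2^{4WR}n^2$ possible views. Let $E_g(x)$ be the set of lists that give zone $g$ the same view as $x$ does, and put $\theta=(2K\,2^{4WR}n^2)^{-1}$. For each $g$, at most a fraction $1/(2K)$ of the lists $x$ have $E_g(x)$ of density below $\theta$. We can therefore fix $x$ such that every $E_g(x)$ has density at least $\theta$.

Take any $x^g\in E_g(x)$ and execute the algorithm on $(x^1,\dots,x^K)$. By induction on the time step, the links leaving the zones carry the same messages as in run $x$. Indeed, as long as they do, zone $g$ behaves as in run $x^g$ and the agents outside the zones behave as in run $x$. Equality of the views then gives the same messages in the next step.

Equality of the views also shows that task $j(x)$ receives the same total rate as in run $x$. The output has value greater than $\rho$, so this instance has no 1-tree. As this holds for all choices of the $x^g$, Lemma 9 implies $\theta<2^{-kw/4}$, that is,

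$$4WR+\log(2Kn^2)>kw/4.$$

Since $kw=\Omega(n^2/\rho^2)$ and $kw\ge n/3$, the logarithmic term is negligible and the theorem follows. ■

## V. CONCLUSIONS AND FUTURE WORKS

The distributed BAP can be solved with nearly linear communication, but this does not extend to good approximations for teams whose work rates add. With pairs and logarithmically many spare agents, any improvement on the ratio obtained by ignoring teams requires quadratic communication. With teams of at most $c\le n$ agents and polynomially many spare agents, a sufficiently small power of $c$ as the ratio requires nearly quadratic communication. Neither randomisation nor unlimited local computation avoids these two bounds.

For $c\ge3$, the best ratio achievable with nearly linear communication lies between $c^\delta$ and $c$, and we have not determined it. It also remains open whether the factor $\Lambda_0$ in Corollary 1 is necessary, and whether Theorem 3 holds for randomised algorithms.

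## APPENDIX A
## PROOF OF LEMMA 8

Suppose $x_{ab}=y_{ab}=1$. Take the arc from $s$ to $(a,\emptyset)$ and all seed vertices with label $a$. For each seed $U$, add the path

$$(a,U)\to(u(a,U),b)\to(a,U,\emptyset),$$

all test vertices $(a,U,\hat r)$, and the sinks below them. The relay vertices are distinct because $u(a,U)$ records $U$. Sinks reached through different tests are distinct because (2) records the test. Sinks reached through the same test and different seeds are distinct by Lemma 7 with $\Delta=0$. Every demand is met, so this is a 1-tree.

Now suppose that $x$ and $y$ do not intersect and that a $\rho$-tree exists. It contains $(a,\emptyset)$ for some label $a$. At each of the $h$ branching levels below this vertex, every tree vertex retains at least a fraction $1/\rho$ of its extensions. The tree therefore contains $(a,U)$ for at least $\rho^{-h}T$ complete seeds $U$.

Fix such a seed. Vertex $(a,U)$ has a child $(u(a,U),b)$ with $x_{ab}=1$. That vertex has a child $(a',U',\emptyset)$ with $u(a',U')=u(a,U)$ and $y_{a'b}=1$. Equality of the fingerprints gives $U'=U$. Since $x$ and $y$ do not intersect, $a'\ne a$. The label $a'$ may depend on $U$.

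Below $(a',U,\emptyset)$, the tree contains $(a',U,r)$ for at least $\rho^{-h}L$ complete tests $r$. The child of each is the sink

$$z(u(a',U),r,\sigma(a',r))=z(u(a,U),r,\sigma(a',r)).$$

By Lemma 6, this sink lies in $H_a$ for all but at most $\exp(-p/64)L$ tests. From (4), $p\ge128h\log\rho$, so

$$\exp(-p/64)\le\rho^{-2h}\le\tfrac12\rho^{-h}.$$

Each of the seeds therefore accounts for at least $\frac12\rho^{-h}L$ sinks in $H_a$. All these sinks are distinct, since they have distinct parents in a tree. Together with (3), this gives

$$\tfrac12\rho^{-2h}LT\le|H_a|\le2^{-p}LT\le\rho^{-128h}LT,$$

which is impossible for $\rho\ge2$ and $h\ge1$.

## APPENDIX B
## PROOF OF LEMMA 9

Let $E_{g,a}=\{x_a\mid x\in E_g\}$ and write its density as $2^{-\varepsilon_{g,a}}$. Since $E_g\subseteq\prod_aE_{g,a}$, we have $\sum_a\varepsilon_{g,a}\le kw/4$ for each $g$. Hence some index $a$ satisfies $\sum_g\varepsilon_{g,a}\le Kw/4$. For this $a$, at least $K/2$ indices $g$ have $\varepsilon_{g,a}\le w/2$. Call these indices good.

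Let $Y\subseteq Z$ have fewer than $wK/16$ elements, of which $n_q$ have first coordinate $q$. For a uniformly random word $\omega$,

$$\mathbb E\big[4^{|\omega\cap Y|}\big]=\prod_{q=1}^w\Big(1+\frac{3n_q}K\Big)\le\exp(3w/16)<2^{w/2}.$$

By Markov's inequality, the words with $|\omega\cap Y|\ge w/2$ have density less than $2^{-w/2}$. For every good $g$, the set $E_{g,a}$ therefore contains a word with more than $w/2$ elements outside $Y$.

Start with $Y=\emptyset$ and go through the good indices in turn. While $|Y|<wK/16$, choose $x^g\in E_g$ such that $x^g_a$ has more than $w/2$ elements outside $Y$, and add $x^g_a$ to $Y$. Using all good indices would add more than $wK/4$ elements, so $|Y|$ reaches $wK/16$. Choose the remaining lists arbitrarily from their sets.
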